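# When Is Turing's Perspective More Accurate than the Plug-in?\*

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entropy estimator $\hat H_z$ of Zhang (2012) is known to be less biased than the plug-in estimator $\hat H$. This paper asks under which distributions it also has the smaller mean squared error. For *iid* sampling from any distribution with finite positive entropy on a countable alphabet, it is shown to do so outside an exceptional set of sample sizes, whose elements up to $N$ have reciprocals summing to $O(\sqrt{\ln N})$. This order is attained. The exceptional set is finite on finite alphabets, and there is a sharp threshold at Gaussian tails. Under $p_k\propto e^{-ck^2}$, $\hat H_z$ is eventually better if $c<c^*\approx0.635$, and the plug-in is better infinitely often if $c>c^*$. The ratio of the two variances always lies between $0.913$ and $2.082$ and tends to 1. The supremum over distributions of the ratio of the mean squared errors is $1+(2\gamma+o(1))/\ln n$, where $\gamma$ is Euler's constant. Finally, a modification of $\hat H_z$ is given which keeps an exponentially decaying bias on finite alphabets and is eventually better than the plug-in under every distribution with finite positive entropy.

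\* *AMS Subject Classifications.* Primary 62G05; secondary 62G20, 94A17. *Keywords and phrases.* Entropy estimation, mean squared error, countable alphabets, Turing's formula.

## 1 Introduction and Summary

Consider an *iid* sample of size $n\ge2$ from a distribution $\{p_k\}$ on a countable alphabet, with letter counts $\{y_k\}$ and proportions $\hat p_k=y_k/n$. The entropy of Shannon (1948) and its plug-in estimator are

$$H=-\sum_kp_k\ln p_k,\qquad \hat H=-\sum_k\hat p_k\ln\hat p_k .$$

Zhang (2012) writes $H=\sum_{v\ge1}\zeta_{1,v}/v$, where $\zeta_{1,v}=\sum_kp_k(1-p_k)^v$, and estimates the first $n-1$ terms without bias by means of Turing's formula. Schürmann (2015) shows that the resulting estimator coincides with one studied by Grassberger (2003) and Schürmann (2004). With $\psi$ the digamma function,

$$\hat H_z=\sum_{k:\,y_k\ge1}\hat p_k\,[\psi(n)-\psi(y_k)],\qquad H-E(\hat H_z)=\sum_{v\ge n}\frac{\zeta_{1,v}}v. \tag{1}$$

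Zhang (2012) presents $\hat H_z$ as an improvement on $\hat H$ under every distribution with finite entropy. The general argument offered is that $Var(\hat H_z)$ has an upper bound of order $\ln(n)/n$, whereas the bound of Antos & Kontoyiannis (2001) for $Var(\hat H)$ has order $\ln^2(n)/n$. Two upper bounds, however, do not rank two estimators. This leaves a natural question: *for a given distribution, which of the two actually has the smaller mean squared error?*

The literature settles the comparison of biases. Schürmann (2015) proves that $\hat H_z$ is always the less biased, compares mean squared errors by simulation, and asks whether Zhang's variance bound also holds for the plug-in. Grassberger (2003) remarks, without proof, that corrections of this type should slightly increase the variance. Mesner (2025) finds the leading term of $Var(\hat H_z)$ under power-law bounds on the tail and proves efficiency when $p_k=o(k^{-2})$. Hashino & Tsukuda (2026) find the leading term of the bias of $\hat H$ under regular variation. Worst-case risks over large alphabets are known up to constants from Wu & Yang (2016) and Jiao, Venkat, Han & Weissman (2015, 2017). Hao & Orlitsky (2020) compete with the plug-in distribution by distribution, but up to an additive remainder. None of these results gives the sign of the difference in risk under a general distribution.

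Let $P$ be the class of distributions with $0<H<\infty$. Let $R_n(T)=E(T-H)^2$ for an estimator $T$, and call

$$\mathcal E=\{n\ge2:\ R_n(\hat H_z)\ge R_n(\hat H)\}$$

the *exceptional set* of the distribution. The following statements are proved for distributions in $P$.

1. There is no asymptotic gain in variance. The ratio $Var(\hat H_z)/Var(\hat H)$ lies in $[0.913,\,2.082]$ for every $n$ and tends to 1 (Theorem 1).

2. There is a gain in risk at nearly all sample sizes, in the sense that $\sum_{n\in\mathcal E,\,n\le N}1/n=O(\sqrt{\ln N})$. On a finite alphabet $\mathcal E$ is finite (Theorem 2).

3. There is an explicit threshold $c^*\approx0.635$. Suppose $p_1\ge p_2\ge\cdots>0$. If $\liminf k^{-2}\ln(1/p_k)>c^*$, the plug-in is strictly better for infinitely many $n$. If $\limsup k^{-2}\ln(1/p_k)<c^*$ and $p_{k+1}/p_k$ converges, $\mathcal E$ is finite. Gaussian tails beyond the threshold attain the order in statement 2 (Theorem 3).

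4. The supremum over $P$ of $R_n(\hat H_z)/R_n(\hat H)$ is $1+(2\gamma+o(1))/\ln n$, where $\gamma=0.5772\ldots$ is Euler's constant (Theorem 4).

The threshold has a simple explanation. If about $\kappa$ letters are observed, $\hat H_z$ adds about $\kappa/(2n)$ to the plug-in and saves about $\kappa^2/(4n^2)$ in squared bias. Now take a letter with probability near $1/n$. Its appearance in the sample raises the plug-in by about $\ln(n)/n$ and, at the same time, raises the correction by about $\gamma/n$. This correlation adds a variance of order $\ln(n)/n^2$. The two effects balance when $\kappa$ is of order $\sqrt{\ln n}$, which is the case of a Gaussian tail.

The four statements are established in Section 2, and Section 3 contains several remarks. Section 4 gives a corrected estimator which is eventually better than the plug-in under every distribution in $P$. Section 5 shows that the Miller–Madow and the delete-one jackknife estimators, like $\hat H_z$, lack this property.

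## 2 Main Results

Sums over $k$ run over the letters with $p_k>0$. Write $\ell=\ln n$, $\lambda_k=np_k$ and $\Delta\phi(y)=\phi(y+1)-\phi(y)$. Let $K_n$ be the number of distinct letters in the sample, and let

$$\kappa_n=E(K_n)=\sum_k[1-(1-p_k)^n],\qquad \nu_n=\#\{k:\lambda_k\ge1\},\qquad Q_n=\sum_k\min(\lambda_k,1/\lambda_k).$$

A termwise comparison gives

$$\kappa_n\le\sum_k\min(1,\lambda_k)\le2\kappa_n,\qquad |\kappa_n-\nu_n|\le Q_n\le2\kappa_n. \tag{2}$$

Let $f(y)=y\psi(y)$ and $g(y)=y\ln y$, with $f(0)=g(0)=0$. Put $d=g-f$ and $\delta=\Delta d$. Then $n\hat H=g(n)-\sum_kg(y_k)$, $n\hat H_z=f(n)-\sum_kf(y_k)$, and

$$D:=n(\hat H_z-\hat H)=\sum_kd(y_k)-d(n).$$

The first lemma collects the properties of these functions that are needed.

**Lemma 1** *Let $y$ be an integer and $\alpha=1/[2\ln(27/16)]$.*

1. *$d(1)=\delta(0)=\gamma$. For $y\ge1$, $\frac12<d(y)\le\frac12+\frac1{12y}$ and $-\frac1{12y(y+1)}\le\delta(y)<0$. In particular $|\delta(y)|\le\frac{2\gamma}{(y+1)(y+2)}$ for all $y\ge0$.*
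2. *For $y\ge0$, $0\le\Delta g(y)-\ln(y+1)\le1$ and $\Delta^2g(y)\ge1/(y+1)$.*
3. *For $y\ge0$, $\alpha\le\Delta^2f(y)/\Delta^2g(y)\le1/\ln2$.*

*Proof.* Binet's formula states that $\ln y-\psi(y)=\int_0^\infty e^{-yt}\beta(t)\,dt$, where

$$\beta(t)=\frac1{1-e^{-t}}-\frac1t=\frac12+\sum_{j\ge1}\frac{2t}{t^2+4\pi^2j^2}.$$

The first expression gives $\beta'(t)=t^{-2}-[2\sinh(t/2)]^{-2}>0$, and the second gives $\beta'(t)\le1/12$. Integration by parts yields $d(y)=\frac12+\int_0^\infty e^{-yt}\beta'(t)\,dt$ for $y\ge1$, and part 1 follows.

Next, $\Delta g(0)=0$ and $\Delta g(y)=\ln(y+1)+y\ln(1+1/y)$ for $y\ge1$. By Taylor's expansion,

$$(y+1)\Delta^2g(y)=\sum_{j\ge1}\frac{(y+1)^{2-2j}}{j(2j-1)}.$$

This decreases to 1, and it equals $2\ln2$ at $y=0$ and $1/\alpha$ at $y=1$. Finally $\psi(y+1)=\psi(y)+1/y$ gives $\Delta^2f(0)=2$ and $\Delta^2f(y)=1/(y+1)$ for $y\ge1$. Parts 2 and 3 follow. □

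Covariances are computed from two overlapping samples. Let $M$ be uniform on $\{0,\dots,n-1\}$. Given $M$, let $U$ and $U'$ be the count vectors of two *iid* samples of size $n-1$ which share their first $M$ observations and are otherwise independent. Let $e_k$ be the $k$th unit vector. For bounded sequences put

$$cov_p(a_k,b_k)=\sum_{k<l}p_kp_l(a_k-a_l)(b_k-b_l)=\sum_kp_ka_k\Big(b_k-\sum_lp_lb_l\Big).$$

The next lemma is a standard resampling identity; compare Chatterjee (2008).

**Lemma 2** *For bounded functions $F_1$ and $F_2$ of the counts,*

$$Cov(F_1,F_2)=n\,E\big[cov_p\big(F_1(U+e_k),F_2(U'+e_k)\big)\big].$$

*Proof.* Let $\mathcal F_m$ be generated by the first $m$ observations. By the orthogonality of martingale differences,

$$Cov(F_1,F_2)=\sum_{m=0}^{n-1}E\,Cov\big(E[F_1|\mathcal F_{m+1}],E[F_2|\mathcal F_{m+1}]\,\big|\,\mathcal F_m\big).$$

Compute the two inner expectations with independent copies of the last $n-1-m$ observations. The $m$th term is then the expectation in the statement, given $M=m$. □

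With the Cauchy–Schwarz inequality, Lemma 2 yields the inequality of Efron & Stein (1981) in the form

$$Var(D)\le\sum_k\lambda_kE[\delta(U_k)-h(U)]^2\quad\text{for any function }h. \tag{3}$$

Since $U_k$ is binomial with parameters $n-1$ and $p_k$,

$$\lambda_kE\frac1{U_k+1}=1-(1-p_k)^n,\qquad E\frac1{(U_k+1)(U_k+2)}\le\frac1{\lambda_k^2}. \tag{4}$$

Hence, by Lemma 1,

$$\sum_k\lambda_kE|\delta(U_k)|\le\min(\gamma\kappa_n,\,2Q_n),\qquad E\,\delta(U_k)^2\le\gamma^2\min(1,\,2/\lambda_k^2). \tag{5}$$

The following correlation inequality allows variances to be compared without being evaluated. It is a multinomial counterpart of an inequality of Hu (1997) for convex functions of Gaussian vectors.

**Lemma 3** *If $\phi_1$ and $\phi_2$ are convex on $\{0,\dots,n\}$ and vanish at 0, then $Cov\big(\sum_k\phi_1(y_k),\sum_k\phi_2(y_k)\big)\ge0$ under every distribution. If $\phi_2-\phi_1$ is also convex, then $Var\big(\sum_k\phi_1(y_k)\big)\le Var\big(\sum_k\phi_2(y_k)\big)$.*

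*Proof.* By Lemma 2 it suffices to show, for distinct letters with $p_k\ge p_l$, that $E(\xi_1\xi_2)\ge0$, where

$$\xi_1=\Delta\phi_1(U_k)-\Delta\phi_1(U_l),\qquad \xi_2=\Delta\phi_2(U'_k)-\Delta\phi_2(U'_l).$$

Condition on $M$ and on which observations fall in $\{k,l\}$. These observations are then independent, and each equals $k$ with probability $\theta=p_k/(p_k+p_l)\ge1/2$. By convexity, changing one of them from $l$ to $k$ decreases neither $\xi_1$ nor $\xi_2$.

Nondecreasing functions of independent Bernoulli variables are nonnegatively correlated, by Harris (1960). So, conditionally, $E(\xi_1\xi_2)\ge E(\xi_1)E(\xi_2)$. Each factor on the right is nondecreasing in $\theta$ and vanishes at $\theta=1/2$ by symmetry. Both are therefore nonnegative.

The second assertion is the first one applied to $\phi_2-\phi_1$ and $\phi_2+\phi_1$. □

**Theorem 1** *For every distribution with at least two letters and every $n\ge2$,*

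$$0.913<\alpha^2\le\frac{Var(\hat H_z)}{Var(\hat H)}\le\frac1{\ln^22}<2.082 .$$

*The constant $1/\ln^22$ is best possible for each $n$. For each fixed distribution the ratio tends to 1 as $n\to\infty$.*

*Proof.* By part 3 of Lemma 1, Lemma 3 applies to the pairs $(\alpha g,f)$ and $(f,g/\ln2)$. This gives the two bounds.

Under the uniform distribution on $K\to\infty$ letters, exactly one pair of observations coincides with probability of order $1/K$, and more pairs coincide with probability $O(K^{-2})$. One coincidence lowers $n\hat H_z$ by 2 and $n\hat H$ by $2\ln2$. So the ratio tends to $1/\ln^22$.

For the last claim, apply Lemma 3 to $\phi_1(y)=\binom y2/n$ and $\phi_2=g$, using part 2 of Lemma 1. The sum $\sum_k\binom{y_k}2$ counts the coinciding pairs of observations. With $\tau=\sum_kp_k^2$, computing its variance gives

$$Var(n\hat H)\ge\frac{n-1}{2n}\,\tau(1-\tau)+\frac{(n-1)(n-2)}n\Big(\sum_kp_k^3-\tau^2\Big). \tag{6}$$

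Both terms are nonnegative. By (3) and (5), $Var(D)\le Q_n$. On a finite support, $Q_n=O(1/n)$ and the right side of (6) is bounded away from zero. On an infinite support, $Q_n\le2\kappa_n=o(n)$ and $\sum_kp_k^3>\tau^2$, so the right side of (6) has order $n$. In both cases $Var(D)/Var(n\hat H)\to0$. □

Every rate for the variance of one estimator thus holds for the other. In particular the plug-in also has variance $O(\ln(n)/n)$ whenever $H<\infty$, as asked by Schürmann (2015).

The comparison of risks needs the difference of the variances rather than their ratio. For a distribution in $P$ put

$$A_n=E(D),\qquad b_n=n\sum_{v\ge n}\frac{\zeta_{1,v}}v\ge0,\qquad V_n=Var(n\hat H_z)-Var(n\hat H).$$

By (1), the biases of $\hat H_z$ and $\hat H$ are $-b_n/n$ and $-(A_n+b_n)/n$. The scaled gain of $\hat H_z$ is therefore

$$G_n:=n^2[R_n(\hat H)-R_n(\hat H_z)]=A_n^2+2A_nb_n-V_n. \tag{7}$$

The term $V_n$ is governed by

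$$w(\lambda)=\lambda e^{-\lambda}\sum_{y\ge0}\delta(y)\frac{\lambda^y}{y!},\qquad W_n=\sum_kw(\lambda_k). \tag{8}$$

Lemma 1 gives $|w(\lambda)|\le2\min(\lambda,1/\lambda)$.

**Lemma 4** *For every distribution in $P$,*

1. *$(\kappa_n-1)/2\le A_n\le\kappa_n/2+Q_n$;*
2. *$b_n\le\sum_k\min\{1/\lambda_k,\ \lambda_k[1+\ln^+(1/\lambda_k)]\}$, and the $k$th term of this sum is at most $2\min(\sqrt{\lambda_k},1/\lambda_k)$;*
3. *$|V_n|\le(2\ell+3)\min(\gamma\kappa_n,2Q_n)$;*
4. *$V_n=2\ell\,W_n+O(\kappa_n)$, with an implied constant depending only on $H$.*

*Proof.* For part 1, each observed letter has $d(y_k)\ge d(n)>1/2$, so $D\ge(K_n-1)/2$. The upper bound follows from $d(y)\le\frac12+\frac1{12y}$ and

$$E\big(y_k^{-1}1_{[y_k\ge1]}\big)\le\min\{\lambda_k,\ 2E(y_k+1)^{-1}\}\le\min(\lambda_k,2/\lambda_k). \tag{9}$$

For part 2, $b_n=\sum_k\lambda_k\sum_{v\ge n}(1-p_k)^v/v$. The inner sum is at most $e^{-\lambda_k}/\lambda_k\le\lambda_k^{-2}$. It is also at most $n^{-1}+\int_{\lambda_k}^\infty e^{-x}x^{-1}dx\le1+\ln^+(1/\lambda_k)$. Finally $\lambda[1+\ln(1/\lambda)]\le2\sqrt\lambda$ for $\lambda\le1$.

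For part 3, let $s=\Delta f+\Delta g=2\Delta g-\delta$. Since $V_n=Cov(D,n\hat H+n\hat H_z)$, Lemma 2 gives

$$V_n=E\sum_k\lambda_k\,\delta(U_k)\Big[\sum_lp_l\,s(U'_l)-s(U'_k)\Big]. \tag{10}$$

On $\{0,\dots,n-1\}$ the values of $s$ lie in $[-\gamma,\,2\ell+2+\frac1{24}]$. So the bracket is at most $2\ell+3$ in absolute value, and (5) applies.

For part 4, $s(y)=2\ln(y+1)+O(1)$. The bracket in (10) is therefore

$$2\ell-2L-2\ln(U'_k+1)+O(1),\qquad L=\sum_lp_l\ln\frac n{U'_l+1}\ge0.$$

The four terms are treated from last to first. The bounded term contributes $O(\kappa_n)$ by (5).

Given $M$ and the first sample, the mean of $U'_k$ is at most $U_k+\lambda_k$. By Jensen's inequality the conditional mean of $\ln(U'_k+1)$ is at most $\ln(U_k+1)+\ln(1+\lambda_k)$. Now $|\delta(y)|\ln(y+1)\le2/(y+1)$, and $\lambda_kE|\delta(U_k)|\ln(1+\lambda_k)\le2\min(1,\lambda_k)$. By (2) and (4), the third term contributes $O(\kappa_n)$.

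By Jensen's inequality and (4), $E(e^{L-H})\le\sum_lp_l\lambda_lE(U'_l+1)^{-1}\le1$. Hence $\|L\|_2\le H+\sqrt2$. By (5) and Minkowski's inequality,

$$\Big\|\sum_k\lambda_k|\delta(U_k)|\Big\|_2\le\sum_k\min(1,\lambda_k)\le2\kappa_n.$$

So the second term contributes $O(\kappa_n)$ by the Cauchy–Schwarz inequality.

The first term contributes $2\ell\sum_k\lambda_kE\,\delta(U_k)$. The total variation distance between the law of $U_k$ and the Poisson law with mean $\lambda_k$ is at most $np_k^2+p_k$. Use this when $\lambda_k\le n^{1/4}$. When $\lambda_k>n^{1/4}$, bound each of $|\lambda_kE\,\delta(U_k)|$ and $|w(\lambda_k)|$ by $2/\lambda_k$. In both cases

$$|\lambda_kE\,\delta(U_k)-w(\lambda_k)|\le4n^{-1/4}\min(1,\lambda_k).$$

Summing over $k$ completes the proof. □

The next theorem needs no regularity of the tail.

**Theorem 2** *Let $\{p_k\}\in P$.*

1. *If $\kappa_n\ge5\ln n+9$, then $R_n(\hat H_z)<R_n(\hat H)$.*
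2. *If the support has $K<\infty$ letters, then $G_n\to(K-1)^2/4$, and so $\mathcal E$ is finite.*
3. *There is an absolute constant $C$ such that*

$$\limsup_{N\to\infty}\frac1{\sqrt{\ln N}}\sum_{n\in\mathcal E,\ n\le N}\frac1n\le C.$$

*Proof.* By (7) and Lemma 4,

$$G_n\ge\tfrac14(\kappa_n-1)^2-(2\ell+3)\min(\gamma\kappa_n,2Q_n). \tag{11}$$

The right side exceeds $\frac14\kappa_n(\kappa_n-2-12\gamma-8\gamma\ell)$. Since $8\gamma<5$ and $2+12\gamma<9$, part 1 follows. On a finite support, $A_n\to(K-1)/2$, $b_n\to0$ and $V_n=O(\ell/n)$, which gives part 2.

For part 3 it may be assumed that the support is infinite, so that $\kappa_n\ge2$ for all large $n$. The key estimate is

$$\sum_{n\le m}\frac{Q_n^{\,r}}n\le\frac{8\kappa_m}r\qquad(0<r\le1). \tag{12}$$

To prove it, split the letters according to whether $mp_k\ge1$, and use the subadditivity of $x^r$. At most $2\kappa_m$ letters have $mp_k\ge1$. For each of them, comparison with integrals gives $\sum_{n\ge1}n^{-1}\min(np_k,1/(np_k))^r\le3/r$. For $n\le m$, the other letters contribute at most $2\kappa_mn/m$ to $Q_n$, and $\sum_{n\le m}n^{-1}(2\kappa_mn/m)^r\le2\kappa_m/r$. This proves (12).

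Let $x=32(2\ln N+3)$. For $j\ge1$ let $\mathcal E_j=\{n\in\mathcal E:\ n\le N,\ 2^j\le\kappa_n<2^{j+1}\}$. By (11), every $n\in\mathcal E_j$ has $Q_n\ge\kappa_n^2/x\ge4^j/x$. Taking $m=\max\mathcal E_j$ in (12),

$$\sum_{n\in\mathcal E_j}\frac1n\le\frac{16\cdot2^j}r\Big(\frac x{4^j}\Big)^r.$$

When $2^j\ge\sqrt x$ take $r=1$, which gives $16x2^{-j}$. When $2^j<\sqrt x$ take $r=1/4$, which gives $64x^{1/4}2^{j/2}$. Both geometric series sum to $O(\sqrt x)$. □

Thus $\mathcal E$ always has logarithmic density zero. Whether it is finite depends on the constant

$$c^*=\frac1{8w^*},\qquad w^*=\max_{\lambda>0}w(\lambda). \tag{13}$$

By part 1 of Lemma 1,

$$\lambda e^{-\lambda}\Big(\gamma-\frac1{12}\sum_{y\ge1}\frac{\lambda^y}{y(y+1)\,y!}\Big)\le w(\lambda)\le\gamma\lambda e^{-\lambda}.$$

Hence $0.193<w(1)\le w^*\le\gamma/e$, and so $0.58<c^*<0.65$. The same bounds show that the maximum is attained at some $\lambda^*<2$, and that $w(\lambda)\ge\lambda/25$ for $\lambda\le2$. Numerical evaluation of (8) gives $w^*\approx0.1969$ and $c^*\approx0.635$.

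**Theorem 3** *Let $\{p_k\}\in P$ with $p_1\ge p_2\ge\cdots>0$, and let $t_k=\ln(1/p_k)$.*

1. *If $\liminf t_k/k^2>c^*$, then $R_n(\hat H)<R_n(\hat H_z)$ for infinitely many $n$.*
2. *If $\limsup t_k/k^2<c^*$ and $p_{k+1}/p_k$ converges, then $\mathcal E$ is finite.*
3. *If $p_k\propto e^{-ck^2}$ with $c>c^*$, then*

$$\sum_{n\in\mathcal E,\ n\le N}\frac1n\sim I(c)\sqrt{\frac{\ln N}c},\qquad I(c)=\int_{\{\lambda:\ w(\lambda)>1/(8c)\}}\frac{d\lambda}\lambda\in(0,\infty).$$

*Proof.* For part 1, choose $c>c^*$ with $t_j\ge cj^2$ for all large $j$. Let $J=\sqrt{\ell/c}$. For large $n$ and $j>J$, $\lambda_j\le e^{-c(j-J)^2}$. So $\kappa_n\le J+O(1)$ by (2).

Infinitely many $k$ satisfy $t_k-t_{k-1}\ge ck$, since otherwise $t_k\le ck^2/2+O(k)$. Let $k\to\infty$ through these values and take $n=\lfloor\lambda^*/p_k\rfloor$. (Sample sizes of order $1/p_k$ are used in a similar way by Zhang (2018) to bound $n\zeta_{1,n}$ from below.) Then

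$$\lambda_k\to\lambda^*,\qquad \sum_{j<k}\frac1{\lambda_j}\le\frac{ke^{-ck}}{\lambda_k}\to0,\qquad \lambda_j<2\ \text{ for }j>k.$$

With $\Lambda=\sum_{j>k}\lambda_j$, it follows that

$$W_n\ge w^*+\Lambda/25-o(1),\qquad Q_n=O(1+\Lambda).$$

Also $Q_n\le2\kappa_n=O(\sqrt\ell)$. So part 1 of Lemma 4 gives $A_n=O(\sqrt\ell)$ and $A_n^2\le\ell/(4c)+O((1+\Lambda)\sqrt\ell)$.

In the bound for $b_n$ in Lemma 4, the letters $j<k$ contribute $o(1)$. The letters $j\ge k$ with $\lambda_j\ge\ell^{-2}$ contribute $O((1+\Lambda)\ln\ell)$. The rest contribute at most $2J/\ell+2\sum_{j>J}e^{-c(j-J)^2/2}=O(1)$. By (7) and part 4 of Lemma 4,

$$\frac{G_n}\ell\le\frac1{4c}-2w^*-\frac{2\Lambda}{25}+(1+\Lambda)\,o(1).$$

This is eventually negative, because $1/(4c)<2w^*$.

For part 2, let $\rho=\lim p_{k+1}/p_k$. If $\rho=1$, then $t_k=o(k)$. Hence $\kappa_n/\ell\ge\nu_n/(2\ell)\to\infty$, and part 1 of Theorem 2 applies. If $0<\rho<1$, then $Q_n=O(1)$ and $\kappa_n$ has order $\ell$, so (11) is eventually positive.

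Suppose $\rho=0$, so that $t_{k+1}-t_k\to\infty$. Let $k(n)$ be an index for which $t_k$ is nearest to $\ell$. Every $j$ satisfies $|t_j-\ell|\ge|t_j-t_{k(n)}|/2$, and therefore $\sum_{j\ne k(n)}e^{-|t_j-\ell|}\to0$. Since $e^{-|t_j-\ell|}=\min(\lambda_j,1/\lambda_j)$,

$$Q_n=O(1),\qquad \kappa_n=\nu_n+O(1),\qquad W_n=w(np_{k(n)})+o(1). \tag{14}$$

Choose $0<c<c^*$ with $t_k\le ck^2$ for all large $k$. Then $\kappa_n\ge\sqrt{\ell/c}-O(1)$, and by Lemma 4,

$$G_n\ge\big(\tfrac14-o(1)\big)\kappa_n^2-(2w^*+o(1))\,\ell\ge\Big(\frac1{4c}-2w^*-o(1)\Big)\ell .$$

This is eventually positive.

For part 3, first let $p_k\propto e^{-ck^2}$ with any $c>0$. Then (14) holds, $\nu_n=\sqrt{\ell/c}+O(1)$, and $b_n=O(1)$ by part 2 of Lemma 4. Hence $A_n=\frac12\sqrt{\ell/c}+O(1)$ and

$$R_n(\hat H)-R_n(\hat H_z)=\frac{\ln n}{n^2}\Big[\frac1{4c}-2w(np_{k(n)})+o(1)\Big]. \tag{15}$$

Now let $c>c^*$. The function $w$ is analytic and tends to 0 at $0$ and at $\infty$, so it takes each positive value finitely often. By (15) and the convergence of Riemann sums, the sum of $1/n$ over $\{n\in\mathcal E:\ k(n)=k\}$ tends to $I(c)$ as $k\to\infty$. Since $k(N)=\sqrt{\ln(N)/c}+O(1)$, part 3 follows. □

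Part 3 shows that the order $\sqrt{\ln N}$ in Theorem 2 cannot be lowered.

**Example 1** *Under $p_k\propto k^{-a}$ with $a>1$, under every geometric or Poisson distribution, and under $p_k\propto e^{-k^2/2}$, $\hat H_z$ is better than the plug-in for all large $n$.*

**Example 2** *Under $p_k\propto e^{-k^2}$, which is listed among the test distributions of Zhang (2012), the plug-in is better than $\hat H_z$ for infinitely many $n$.*

So far the distribution has been fixed while $n$ grows. The next theorem gives the largest possible advantage of the plug-in at a given sample size.

**Theorem 4** *As $n\to\infty$,*

$$\sup_{\{p_k\}\in P}\frac{R_n(\hat H_z)}{R_n(\hat H)}=1+\frac{2\gamma}{\ln n}+O\Big(\frac{\ln\ln n}{\ln^2n}\Big).$$

*Proof.* For the lower bound, fix $n$, take the distribution $(1-\varepsilon,\varepsilon)$, and let $\varepsilon\to0$. Both estimators vanish on constant samples, and $H^2=o(\varepsilon)$. So the ratio of the risks tends to the squared ratio of the values at the counts $(n-1,1)$. There $n\hat H=\Delta g(n-1)\le\ell+1$ and $D\ge\gamma$. The limit is thus at least $[1+\gamma/(\ell+1)]^2$.

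For the upper bound let $n$ be large. All implied constants below are absolute. By Theorem 2 it may be assumed that $\kappa_n<5\ell+9$. Let $\sigma^2=Var(n\hat H)$. Since $\hat H_z$ has the smaller absolute bias, the ratio of the risks is at most $(1+\sqrt{Var(D)}/\sigma)^2$. It therefore suffices to show that

$$\sqrt{Var(D)}\le\sigma\,[\gamma/\ell+O(\ln(\ell)/\ell^2)]. \tag{16}$$

A letter with $p_k<\ell^{-3}$ has $p_k\le\ell^{-3}\min(1,\lambda_k)$. By (2), such letters have total mass $O(\ell^{-2})$. In particular the largest probability, say $p_1$, is at least $\ell^{-3}$. Since $p_1^2\le\tau\le p_1$, (6) gives

$$1-p_1\le4\ell^6\sigma^2. \tag{17}$$

Let $\mu_k=E\,\Delta g(U_k)$ and $\bar\mu=\sum_kp_k\mu_k$. Given that one specified observation equals $k$, the mean of $n\hat H$ is a constant minus $\mu_k$. Projection onto sums of functions of single observations therefore gives

$$\sum_k\lambda_k(\bar\mu-\mu_k)^2\le\sigma^2. \tag{18}$$

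By Lemma 1, Jensen's inequality and (4), $\ln^+\lambda_k\le\mu_k\le1+\ln(1+\lambda_k)$. Hence $\bar\mu\ge\ell-3\ln\ell-O(1/\ell)$.

Put $\ell'=\ell-4\ln\ell$. If $\lambda_k\le10$, then $\bar\mu-\mu_k\ge\ell'$. If $10<\lambda_k\le n^{2/3}$, then $\bar\mu-\mu_k\ge\ell/4$. In both cases (5) gives

$$E\,\delta(U_k)^2\le\gamma^2(\bar\mu-\mu_k)^2/\ell'^2.$$

For the remaining letters, which include $k=1$, (5) gives $E\,\delta(U_k)^2\le n^{-4/3}$. Apply (3) with $h(U)=\delta(U_1)$, and then Minkowski's inequality, (18) and (17):

$$\begin{aligned}\sqrt{Var(D)}&\le\Big[\sum_{k\ne1}\lambda_kE\,\delta(U_k)^2\Big]^{1/2}+\big[n(1-p_1)E\,\delta(U_1)^2\big]^{1/2}\\&\le\frac{\gamma\sigma}{\ell'}+2\big[n^{-1/3}(1-p_1)\big]^{1/2}\le\sigma\Big(\frac\gamma{\ell'}+4\ell^3n^{-1/6}\Big).\end{aligned}$$

This proves (16). □

## 3 Remarks

The losses of $\hat H_z$ are small, while its gains can be large. For $n\in\mathcal E$, Theorem 2 and (11) show that the excess risk of $\hat H_z$ is $O(\ln^2(n)/n^2)$, uniformly over $P$. When $\kappa_n/\ln n\to\infty$, (11) shows that it saves at least $(1-o(1))\kappa_n^2/(4n^2)$. The results therefore support the use of $\hat H_z$ in place of the plug-in, although the improvement is not universal and does not come from a faster decaying variance.

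Some regularity is needed in part 2 of Theorem 3. Let $p_k\propto\exp(-cm^2\lceil k/m\rceil^2)$ for a fixed integer $m$, so that the letters come in groups of $m$ and $t_k/k^2\to c$. The derivation of (15) applies with $mw$ in place of $w$. The threshold then moves to $c^*/m$.

Two points are not settled here: the boundary case $c=c^*$, and the best lower constant in Theorem 1.

## 4 Risk Correction

The term $2\ell W_n$ in Lemma 4 arises because a letter receives its whole correction at its first appearance. This suggests phasing the correction in on a logarithmic scale. Since the full correction is valuable when many letters are seen, the total amount withheld is capped. Let

$$\chi(y)=\min\Big\{1,\frac{2\ln(y+1)}{\ln n}\Big\},\qquad S_0=\sum_k[1-\chi(y_k)]\,d(y_k),$$

and define

$$\tilde H_z=\hat H_z-\frac1n\min\{S_0,\ \ln^3n\}. \tag{19}$$

**Theorem 5** *For every distribution in $P$, $R_n(\tilde H_z)<R_n(\hat H)$ for all sufficiently large $n$, and $R_n(\tilde H_z)/R_n(\hat H_z)\to1$. On a finite support with smallest probability $p_0$, the absolute bias of $\tilde H_z$ is at most $(1-p_0)^{n-o(n)}$.*

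*Proof.* Suppose first that the support has $K<\infty$ letters, and let $m=\lfloor\sqrt n\rfloor$. Then $\tilde H_z=\hat H_z$ unless some $y_k\le m$. This event has probability at most $K\binom nm(1-p_0)^{n-m}=(1-p_0)^{n-o(n)}$. Both estimators are $O(\ell)$, so their biases and their risks differ by at most $(1-p_0)^{n-o(n)}$. The claim on the bias now follows from (1), and the comparison with $\hat H$ from part 2 of Theorem 2. The ratio of the risks tends to 1 because $n^2R_n(\hat H_z)$ is bounded away from zero, by (6) and Theorem 1.

Now let the support be infinite. By (6) and Theorem 1, $nR_n(\hat H_z)$ is bounded away from zero. Since $|\tilde H_z-\hat H_z|\le\ell^3/n$, the ratio of the risks again tends to 1. For the comparison with $\hat H$, write

$$\tilde D:=n(\tilde H_z-\hat H)=S_1+(S_0-\ell^3)^+-d(n),\qquad S_1=\sum_k\chi(y_k)d(y_k).$$

Consider the bias first. Each letter has $E[\chi(y_k)d(y_k)]\to1/2$, so $E(S_1)\to\infty$. Also $E(S_1)\ge\kappa_n\ln(2)/\ell$ for $n\ge4$. Let $\tilde A_n=E(\tilde D)$. For large $n$, $E(S_1)/2\le\tilde A_n\le A_n$. The saving in squared bias, multiplied by $n^2$, is then

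$$\tilde A_n(2A_n+2b_n-\tilde A_n)\ge\tilde A_nA_n\ge\tfrac15\,\kappa_nE(S_1). \tag{20}$$

Next consider the variance. Suppose a bounded function $F$ of the counts satisfies $|F(u+e_k)-F(u)|\le\eta/(u_k+1)$ for all $k$ and all count vectors $u$ of total $n-1$, where $\eta\le1$. By Lemma 2, part 2 of Lemma 1 and (4),

$$Var(n\hat H+F)-Var(n\hat H)=Cov(F,\,2n\hat H+F)\le\eta\,\kappa_n(2\ell+4). \tag{21}$$

Regard $S_0$, $S_1$ and $\tilde D$ as functions of the counts, with $\ell$ and $d(n)$ held fixed. By Lemma 1,

$$|\Delta(\chi d)(y)|\le\chi(y)|\delta(y)|+d(y+1)\Delta\chi(y)\le\frac{4\gamma+2\gamma}{\ell\,(y+1)}.$$

So $F=S_1$ qualifies with $\eta=4/\ell$. The increments of $S_0$ are $\delta-\Delta(\chi d)$, and $x\mapsto(x-\ell^3)^+$ is a contraction. So for large $n$, $F=\tilde D$ qualifies with $\eta=\gamma+8/\ell\le1$.

If $\kappa_n\ge\ell^3$, the increase in $Var(n\tilde H_z)$ over $Var(n\hat H)$ is at most $\kappa_n(2\ell+4)$ by (21). The saving (20) is at least $\frac15\kappa_n\ell^2\ln2$, which is larger for large $n$.

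If $\kappa_n<\ell^3$, use the negative association of the indicators $1_{[y_k\ge1]}$; see Ben-Hamou, Boucheron & Ohannessian (2017). It gives $E(e^{K_n/2})\le\exp[(e^{1/2}-1)\kappa_n]$. Since $S_0\le\gamma K_n$, Markov's inequality shows that $S_0>\ell^3$ has probability at most $e^{-\ell^3/5}$. All the variables involved are $O(n\ell)$. Hence dropping the term $(S_0-\ell^3)^+$ changes $Var(n\tilde H_z)$ by $o(1)$. By (21) with $F=S_1$, the increase in variance is $O(\kappa_n)$. This is eventually smaller than (20), because $E(S_1)\to\infty$. □

The sample size beyond which $\tilde H_z$ is better depends on the distribution. The constants in (19) are chosen to keep the proof short, and no claim is made for small samples.

## 5 Comparison to Other Estimators

The weights $\chi(y)$ in (19) depend on $n$. The last theorem shows that smooth corrections with fixed weights, which remove the leading bias on finite alphabets, all fail in the same way as $\hat H_z$. Let $a(0)=0$, $a(y)\to1/2$ and $\Delta a(y)=O(y^{-2})$, and let $r_n$ be bounded constants. Put

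$$\hat H_a=\hat H+\frac1n\Big[\sum_ka(y_k)-r_n\Big].$$

Define $w_a$ by (8) with $\Delta a$ in place of $\delta$. Then $\int_0^\infty w_a(\lambda)\,d\lambda/\lambda=\sum_y\Delta a(y)=1/2$, and $w_a$ tends to 0 at $0$ and at $\infty$. So $c_a=1/(8\max w_a)$ is finite and positive.

**Theorem 6** *Let $p_k\propto e^{-ck^2}$ with $c>0$. If $c<c_a$, then $R_n(\hat H_a)<R_n(\hat H)$ for all large $n$. If $c>c_a$, then $R_n(\hat H_a)>R_n(\hat H)$ for infinitely many $n$.*

*Proof.* As shown before (15), $n[H-E(\hat H)]=\frac12\sqrt{\ell/c}+O(1)$. Since $a(y)=\frac12+O(1/y)$, (9) and (14) give $E\sum_ka(y_k)=\frac12\sqrt{\ell/c}+O(1)$. So the bias of $\hat H_a$ is $O(1/n)$.

Up to constants, the proof of part 4 of Lemma 4 uses only that $\delta(y)=O((y+1)^{-2})$ and $s(y)=2\ln(y+1)+O(1)$. It therefore applies with $\Delta a$ and $2\Delta g-\Delta a$ in place of $\delta$ and $s$. Thus (15) holds with $\hat H_a$ and $w_a$ in place of $\hat H_z$ and $w$, and both claims follow. □

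The estimator of Miller (1955), $\hat H+(K_n-1)/(2n)$, has $a(y)=1/2$ for $y\ge1$. Hence $w_a(\lambda)=\lambda e^{-\lambda}/2$ and $c_a=e/4\approx0.680$.

The delete-one jackknife of the plug-in, as in Zahl (1977), has $r_n=a(n)$ and

$$a(y)=y-y(y-1)\ln\frac y{y-1}=\sum_{j\ge1}\frac{y^{1-j}}{j(j+1)}\quad(y\ge2),\qquad a(1)=1.$$

This function decreases from 1 to $1/2$ on $y\ge1$. Therefore $w_a(1/2)\ge\frac12e^{-1/2}[1-\frac12(e^{1/2}-1)]>1/8$, and $c_a<1$.

In summary, under $p_k\propto e^{-k^2}$ the plug-in has a smaller mean squared error than each of $\hat H_z$, the Miller–Madow estimator and the delete-one jackknife for infinitely many $n$. Under no distribution in $P$ does it do so against $\tilde H_z$.
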